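\documentclass[12pt,a4paper]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\wone}{\lVert w\rVert_1}
\newcommand{\val}{\mathrm{val}}
\newcommand{\LO}{\textsc{lo}}
\newcommand{\SLO}{\textsc{slo}}
\newcommand{\NWMS}{\textsc{nwms}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}

\title{A Random-Walk Proof of the Local-Optimality Hierarchies for Tanner Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local-optimality certifies that a codeword of a Tanner code is the
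maximum-likelihood codeword. Halabi and Even proved two hierarchies for such
certificates. Local-optimality survives an increase of the degree parameter.
Strong local-optimality survives multiplication of the height by a positive
integer, provided that the new level weights consist of scaled copies of the
old ones. We give a short proof of both hierarchies. Up to a positive factor,
the cost of a deviation is the expected reward of a random walk down a tree.
The degree hierarchy follows by thinning the tree at random, and the height
hierarchy follows by conditioning on the position of the walk.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A codeword of a Tanner code is locally optimal if every member of a certain
family of weighted trees has positive cost. The family is specified by a
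height $h$, a vector $w$ of level weights, and a degree $d$. The degree
reflects the minimum distance of the local codes, and the height reflects the
number of decoding iterations. Halabi and Even~\cite{HE12} answered two
questions about these parameters:
(1)~Does a certificate remain valid for a larger degree?
(2)~Does it remain valid for a larger height?
The purpose of this note is to obtain their answers by a simpler argument.

\emph{Previous Work:}
Local-optimality was defined by Arora, Daskalakis, and Steurer~\cite{ADS09}
for regular LDPC codes and trees whose height is bounded in terms of the
girth. Vontobel~\cite{Von10} lifted these restrictions by means of a random
walk on the Tanner graph. Halabi and Even~\cite{HE11a,HE11b} extended the
notion to Tanner codes. They showed that, if $d$ is at most the minimum
distance of every local code, then a locally-optimal codeword is the unique
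output of both maximum-likelihood (ML) and linear-programming decoding.

The only proof of the hierarchies that we know of is the original
one~\cite{HE12}. It rests on a trimming lemma, which compares the costs of the
branches at a vertex, deletes the most expensive one, and tracks the resulting
change of weights. Repeated trimming gives the degree hierarchy, and trimming
at the root relates strong local-optimality to local-optimality. The height
hierarchy is derived from a formula that decomposes a tall deviation into
short ones.

\emph{Contribution:}
We prove the following three results of~\cite{HE12}, for irregular as well as
regular Tanner graphs and with no condition on the girth.
(1)~Local-optimality with degree $d$ implies local-optimality with degree
$d+1$ (Theorem~\ref{thm:degree}).
(2)~Strong local-optimality implies local-optimality
(Lemma~\ref{lemma:strong}).
(3)~Strong local-optimality with height $h$ and weights $w$ implies strong
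local-optimality with height $kh$, for every nonzero weight vector made of $k$
non-negative multiples of $w$ (Theorem~\ref{thm:height}).

All three come from one observation: the normalizing products in the
definition of a deviation are the visiting probabilities of a random walk down
the tree. In each case, the expected reward on the tree under study is then a
positive combination of expected rewards that are positive by hypothesis. We
do not compare branches, iterate a trimming process, or compute the
coefficients of a decomposition. The proofs use no outside result.

The ingredients have clear precedents. Random walks entered this subject
through~\cite{Von10}. Our Lemma~\ref{lemma:thin} adapts the calculation
of~\cite[Lemma~10]{HE11a}, where a full path-prefix tree is written as the
mean of a random $d$-tree in order to prove ML-optimality. Cutting a tall tree
into layers of height $2h$ is the idea of~\cite{HE12}. What we add is the
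reading of the cost as an expected reward, and the direct derivation of the
three inclusions from it.

\paragraph{Organization.}
Section~\ref{sec:prelim} recalls the definitions, and Section~\ref{sec:walk}
sets up the walk. The degree hierarchy is proved in Section~\ref{sec:degree}
and the height hierarchy in Section~\ref{sec:height}.
Section~\ref{sec:discussion} contains consequences and a comparison with the
original proof.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The definitions below are those of~\cite{HE11b,HE12}, phrased in terms of
numbers of children.

\paragraph{Tanner-codes.}
A \emph{Tanner graph} is a finite bipartite graph $G=(\calV\cup\calJ,E)$ with
$N$ \emph{variable nodes} $\calV$ and with \emph{local-code nodes} $\calJ$. As
usual, no variable node is isolated. Each local-code node carries a binary
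linear code indexed by its neighbors. The \emph{Tanner code}
$\calC\subseteq\{0,1\}^N$ consists of the words that satisfy all these local
codes. The channel output is given as a vector $\lambda\in\R^N$ of
log-likelihood ratios (LLRs).

\paragraph{Deviations.}
A path in $G$ may repeat nodes, and it is \emph{backtrackless} if it has no
subpath $(u,v,u)$. We write $|p|$ for the number of edges of a path $p$, and
$t(p)$ for its last node. We write $q\prec p$ if $q$ is a prefix of $p$ and
$q\neq p$; the zero-length prefix is included.

For $r\in\calV$, the vertices of the \emph{path-prefix tree}
$\calT_r^{2h}(G)$ are the backtrackless paths of length at most $2h$ that
start at $r$. Its root is the zero-length path $(r)$, and the children of a
path are its extensions by one edge. A vertex $p$ is a \emph{variable path} if
$t(p)\in\calV$, and a \emph{local-code path} otherwise. Subtrees always
contain the root. The number of children of $q$ in a subtree $\calT$ is
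denoted by $c_\calT(q)$, so $c_\calT(q)=\deg_\calT(q)-1$ unless $q$ is the
root.

\begin{definition}[$d$-tree]\label{def:dtree}
Let $d\geqslant2$. A \emph{$d$-tree of height $2h$} is a subtree of
$\calT_r^{2h}(G)$, for some $r\in\calV$, in which every variable path retains
all its children and every local-code path retains exactly $d-1$ children.
\end{definition}

Throughout, $w\in\R_+^h\setminus\{0^h\}$ is a vector of non-negative level
weights. The \emph{deviation} of a subtree $\calT\subseteq\calT_r^{2h}(G)$ is
the vector $\pi_{\calT,w}\in\R^N$ given by
\begin{equation}\label{eqn:deviation}
\pi_{\calT,w}(v)\triangleq
\sum_{\substack{p\in\calT,\ |p|>0\\ t(p)=v}}
\frac{w_{|p|/2}}{\wone}\cdot\frac{1}{\deg_G(v)}\cdot
\prod_{\substack{q\prec p\\ q\neq(r)}}\frac{1}{c_\calT(q)}.
\end{equation}

\paragraph{Local-Optimality Characterization.}
The \emph{cost} of $\calT$ with respect to $x\in\calC$ and $\lambda$ is
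$\sum_{v\in\calV}(-1)^{x_v}\lambda_v\,\pi_{\calT,w}(v)$.

\begin{definition}[local-optimality, \cite{HE11b}]\label{def:lo}
A codeword $x$ is \emph{$(h,w,d)$-locally optimal} w.r.t.\ $\lambda$ if every
$d$-tree of height $2h$ has positive cost.
\end{definition}

In~\cite{HE12} the condition on a deviation $\beta\in[0,1]^N$ is written as
$\langle\lambda,x\oplus\beta\rangle>\langle\lambda,x\rangle$, where
$(x\oplus\beta)_v=|x_v-\beta_v|$. This is the same condition, because
$|x_v-\beta_v|-x_v=(-1)^{x_v}\beta_v$. Scaling the deviations to fit in
$[0,1]^N$, as in~\cite[Definition~4]{HE11b}, does not change the sign of a
cost.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Walking Down a Path-Prefix Tree}\label{sec:walk}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Fix $x$ and $\lambda$, and give each variable node $v$ the \emph{reward}
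$\gamma(v)\triangleq(-1)^{x_v}\lambda_v/\deg_G(v)$.

The \emph{walk} $P_0,P_1,\ldots$ on a subtree
$\calT\subseteq\calT_r^{2h}(G)$ starts at the root and moves to a uniformly
random child until it reaches a leaf. It visits $p\in\calT$ with probability
$\rho_\calT(p)\triangleq\prod_{q\prec p}1/c_\calT(q)$. Let
$X_\ell\triangleq\gamma(t(P_{2\ell}))$, with $X_\ell\triangleq0$ if the walk
makes fewer than $2\ell$ steps. The \emph{value} of $\calT$ is
\begin{equation}\label{eqn:value}
\val_w(\calT)\triangleq\Exp\Big[\sum_{\ell=1}^h w_\ell X_\ell\Big]
=\sum_{p}\rho_\calT(p)\cdot w_{|p|/2}\cdot\gamma(t(p)),
\end{equation}
where $p$ ranges over the variable paths of positive length in $\calT$.

The product in~\eqref{eqn:deviation} is $\rho_\calT(p)$ without the factor of
the root. Hence the cost of $\calT$ equals
$\frac{c_\calT((r))}{\wone}\cdot\val_w(\calT)$, and both cost and value are
zero if the root has no children. Thus \emph{cost and value have the same
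sign}, and from now on we work with values.

The next lemma expresses the fact that a uniform element of a uniform subset
is uniform.

\begin{lemma}[random thinning]\label{lemma:thin}
For each non-leaf $q$ of a subtree $\calT$, fix an integer
$1\leqslant m_q\leqslant c_\calT(q)$. Let each such $q$ independently keep a
uniformly random set of $m_q$ of its children, and let $\calT'$ be the part of
$\calT$ that stays connected to the root. Then
$\val_w(\calT)=\Exp[\val_w(\calT')]$.
\end{lemma}

\begin{proof}
A path $p\in\calT$ belongs to $\calT'$ with probability
$\prod_{q\prec p}m_q/c_\calT(q)$, and in that case
$\rho_{\calT'}(p)=\prod_{q\prec p}1/m_q$. Otherwise put $\rho_{\calT'}(p)=0$.
Then $\Exp[\rho_{\calT'}(p)]=\rho_\calT(p)$, and the lemma follows
from~\eqref{eqn:value}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Degree Hierarchy of Local-Optimality}\label{sec:degree}
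%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For $\Lambda\subseteq\R^N$, the set $\LO_{\calC,\Lambda}(h,w,d)$ collects the
pairs $(x,\lambda)\in\calC\times\Lambda$ that satisfy
Definition~\ref{def:lo}.

\begin{theorem}[degree hierarchy, {\cite[Theorem~9]{HE12}}]\label{thm:degree}
For every $d\geqslant2$ and every $\Lambda\subseteq\R^N$,
\[\LO_{\calC,\Lambda}(h,w,d)\subseteq\LO_{\calC,\Lambda}(h,w,d+1).\]
\end{theorem}

\begin{proof}
Let $(x,\lambda)\in\LO_{\calC,\Lambda}(h,w,d)$, and let $\calT$ be a
$(d+1)$-tree of height $2h$. Apply Lemma~\ref{lemma:thin}, letting each
local-code path keep $d-1$ of its $d$ children and each variable path keep all
its children. Every outcome $\calT'$ is a $d$-tree, so
$\val_w(\calT)=\Exp[\val_w(\calT')]>0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Height Hierarchy of Strong Local-Optimality}\label{sec:height}
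%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{definition}[strong local-optimality, \cite{HE12}]\label{def:slo}
A \emph{reduced $d$-tree} is defined as in Definition~\ref{def:dtree}, except
that the root retains all its children but one. A codeword $x$ is
\emph{$(h,w,d)$-strongly locally optimal} w.r.t.\ $\lambda$ if every reduced
$d$-tree of height $2h$ has positive cost.
\end{definition}

Let $\SLO_{\calC,\Lambda}(h,w,d)$ be the corresponding set of pairs in
$\calC\times\Lambda$. A variable node of degree one is the root of a reduced
$d$-tree with a single vertex and zero cost, which makes this set empty. We
may therefore assume in this section that all variable nodes have degree at
least two.

\begin{lemma}[{\cite[Lemma~12]{HE12}}]\label{lemma:strong}
For every $\Lambda\subseteq\R^N$,
\[\SLO_{\calC,\Lambda}(h,w,d)\subseteq\LO_{\calC,\Lambda}(h,w,d).\]
\end{lemma}

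\begin{proof}
Let $(x,\lambda)\in\SLO_{\calC,\Lambda}(h,w,d)$, and let $\calT$ be a $d$-tree
of height $2h$. Apply Lemma~\ref{lemma:thin}, letting the root keep all its
children but one and every other vertex keep all its children. Every outcome
$\calT'$ is a reduced $d$-tree, so $\val_w(\calT)=\Exp[\val_w(\calT')]>0$.
\end{proof}

A weight vector $\bar w\in\R_+^{kh}\setminus\{0^{kh}\}$ is a \emph{$k$-legal
extension} of $w$ if it is a concatenation
$\alpha_0w\circ\cdots\circ\alpha_{k-1}w$ of scalar multiples of $w$. The
scalars $\alpha_i$ are then non-negative and not all zero.

\begin{theorem}[height hierarchy, {\cite[Theorem~14]{HE12}}]\label{thm:height}
For every $\Lambda\subseteq\R^N$ and every $k$-legal extension $\bar w$ of $w$,
\[\SLO_{\calC,\Lambda}(h,w,d)\subseteq\SLO_{\calC,\Lambda}(kh,\bar w,d).\]
\end{theorem}

\begin{proof}
Let $(x,\lambda)\in\SLO_{\calC,\Lambda}(h,w,d)$, and consider the walk on a
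reduced $d$-tree $\calT$ of height $2kh$. All variable nodes have degree at
least two, so the walk makes $2kh$ steps.

Fix $0\leqslant i<k$ and condition on $P_{2ih}=p$. The vertex $p$ has
$\deg_G(t(p))-1$ children in $\calT$: for $i=0$ because $\calT$ is reduced,
and for $i>0$ because paths do not backtrack. Hence $p$ and the $2h$ levels
below it, read as paths that start at $t(p)$, form a reduced $d$-tree
$\calT_p$ of height $2h$. The next $2h$ steps are the walk on $\calT_p$, so
\begin{equation}\label{eqn:block}
\Exp\Big[\sum_{\ell=1}^h w_\ell X_{ih+\ell}\ \Big|\ P_{2ih}=p\Big]
=\val_w(\calT_p)>0.
\end{equation}
Averaging over $p$ and summing over $i$ gives
\[\val_{\bar w}(\calT)=\sum_{i=0}^{k-1}\alpha_i\cdot
\Exp\Big[\sum_{\ell=1}^h w_\ell X_{ih+\ell}\Big]>0.\qedhere\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{sec:discussion}
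%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{The height hierarchy and iterative decoding.}
Suppose that the local codes are single parity-check codes. The normalized
weighted min-sum decoder (\NWMS), run for $h$ iterations with weights $w$,
outputs the $(h,w,2)$-locally optimal codeword whenever there is
one~\cite[Theorem~13]{HE11b}. Theorem~\ref{thm:height} and
Lemma~\ref{lemma:strong} thus recover the application in~\cite{HE12}. If $x$
is $(h,w,2)$-strongly locally optimal, then \NWMS\ outputs $x$, with a
certificate, after $kh$ iterations with any $k$-legal extension of $w$.

\paragraph{Heights that are not multiples of $h$.}
In the simulations of~\cite[Section~6]{HE12}, which use unit weights, strong
local-optimality persisted at all larger heights, although the authors note
that this can fail in general. The walk shows that it can fail at only
finitely many heights.

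\begin{corollary}
If $x$ is $(h,1^h,d)$-strongly locally optimal w.r.t.\ $\lambda$, then it is
$(H,1^H,d)$-strongly locally optimal w.r.t.\ $\lambda$ for all
$H\geqslant H_0$, where $H_0$ depends on $G$, $x$, $\lambda$, $h$, and $d$.
\end{corollary}

\begin{proof}
There are finitely many reduced $d$-trees of height $2h$, so their values are
all at least some $\varepsilon>0$. In a reduced $d$-tree $\calT$ of height
$2H$, the argument for~\eqref{eqn:block} applies to each of the first
$\lfloor H/h\rfloor$ blocks of $h$ rewards. At most $h-1$ rewards remain.
Hence
$\val_{1^H}(\calT)\geqslant\lfloor H/h\rfloor\cdot\varepsilon-(h-1)\max_v|\gamma(v)|$,
which is positive for large $H$.
\end{proof}

\paragraph{Comparison with the original proof.}
Working with values also avoids two slips in~\cite{HE12}, neither of which
affects the three results proved above. First, the trimming inequality
\cite[Lemma~8]{HE12} is stated and used at the root, where it can fail. The
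product in~\eqref{eqn:deviation} has no factor for the root, so if all
branches there have negative cost, then deleting any of them raises the cost.
The value does have this factor, and Lemma~\ref{lemma:thin} holds at the root
as it does elsewhere. Second, the decomposition formula in the proof
of~\cite[Theorem~14]{HE12} omits positive coefficients, among them the
probability of reaching each piece. Conditioning accounts for these without
computing them.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Local-optimality says that a random walk has positive expected reward on every
$d$-tree. The walk on a $(d+1)$-tree is a mixture of walks on $d$-trees, which
gives the degree hierarchy. The walk on a reduced $d$-tree of height $2kh$ is
a succession of $k$ walks on reduced $d$-trees of height $2h$, which gives the
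height hierarchy of strong local-optimality for $k$-legal extensions of the
weights.

\end{document}
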